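# Intermittency separates a fractional signal from Gaussian or linear noise with an arbitrary spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ high-frequency observations of one path of a fractional process with stochastic volatility. They are contaminated by heteroscedastic white noise and by an independent stationary noise, Gaussian or linear, whose spectral measure is unknown and subject to no smoothness or shape condition. Under mild regularity assumptions, we show that time variation of the volatility separates the signal from the noise. Suppose that the squared volatility is not constant and that the noise is no larger than the signal, in a logarithmic mean, on some unknown band of frequencies of order $K_n$, where $K_n$ may be any power of $n$ strictly between $1$ and $n$. Then a data-driven estimator recovers the roughness parameter at the minimax rate $K_n^{-1/2}$. If the volatility is constant, no estimator improves on $1/\log K_n$ over the same class of noises. When the white noise has constant variance, we also recover the spectrum of the signal up to a constant factor, without assuming a power law, on a range of frequencies that extends below the noise floor.

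## 1 Introduction

Kolmogorov's theory of fully developed turbulence predicts that, within the inertial range, mean squared velocity increments grow like the power $2/3$ of the lag, and that the spectral density decays like the power $-5/3$ of the frequency [8]. Measured spectra often depart from these laws. Chen et al. [3] asked how one can tell whether such a departure originates in the flow or in the instrument.

Their answer assumes that the instrument adds white noise. But instruments also drift, resonate and pick up interference, and some errors follow power laws of their own. If the noise may have any spectrum, the question looks ill-posed, since the observed spectrum is the sum of two unknown ones. We show that it has an answer as soon as the flow is intermittent, in the sense that its volatility varies over time.

To be specific, suppose that we observe

$$Y_i=X_{i/n}+\tau\rho_{i/n}Z_i+N_i,\quad i=0,\dots,n,\qquad X_t=A_t+\int_0^t g(t-r)\sigma_r\,dB_r. \tag{1.1}$$

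Here $A$ is a trend, $B$ a Brownian motion, $\sigma$ a stochastic volatility, $\tau\rho Z$ a heteroscedastic white noise and $N$ a stationary noise. The physical spectrum is $|\hat g(\lambda)|^2$. If it decays like $\lambda^{-2H-1}$, then $H$ is the roughness parameter of $X$, and Kolmogorov's value is $H=\frac13$. In [3], $g(t)$ is a multiple of $t^{H-1/2}$ and $N=0$.

Without noise, the estimation of $H$ under stochastic volatility was treated in [1, 6]. For $N=0$, a consistent estimator was obtained in [3] by the pre-averaging method of [11]. For fractional Brownian motion in uncorrelated noise, the optimal rate is $n^{-1/(4H+2)}$ [10, 18]; see [4] for continuous observations. The closest result for dependent noise is due to Szymanski and Takabatake [19], who construct efficient estimators when the volatility is constant and the noise is a Gaussian moving average of known order and shape. For semimartingale signals, there are results under noise with sufficiently fast decaying autocorrelations [7, 12] and under fractional noise [5]. In all these works on noisy data, the separation rests on prior information about the shape of the noise spectrum.

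We use no such information. The noise $N$ may be Gaussian with any spectral measure, or linear with any filter, as long as its variance is at most polynomial in $n$. Under Assumptions A and B below, we prove the following.

1. Suppose that $\sigma^2$ is not constant and that the noise is no larger than the signal, in a logarithmic mean, on one band $[K_n/2,2K_n]$ with $2e^{\sqrt{\log n}}\le K_n\le ne^{-\sqrt{\log n}}$. Then $H$ can be estimated at rate $K_n^{-1/2}$ without knowing the band (Theorem 2.3 and Proposition 2.4). In particular, the white-noise rate $n^{-1/(4H+2)}$ is attained for every bounded noise spectrum.
2. If $\sigma^2$ is not constant and $\rho$ is, then $|\hat g|^2$ can be recovered up to a constant factor, whether or not it is a power law. At frequency $K$, the noise may exceed the signal by any factor $o(\sqrt K)$ (Theorem 2.2).
3. Variation of the volatility is necessary. If $\sigma^2$ varies by an amount $\delta_n$ along a fixed profile, the minimax rate for $H$ is $\min\{(\delta_n\sqrt{K_n})^{-1},(\log K_n)^{-1}\}$. With constant volatility, even a noise spectrum that is bounded above and below rules out any rate better than $n^{-1/(4H+3)}$ (Theorem 3.1).

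So stochastic volatility, usually treated as a complication, here makes the problem easier.

Removing a stationary background by comparing two stretches of a record is an old idea. It underlies spectral subtraction [2], system identification from nonstationary signals [17] and identification through heteroskedasticity [16]. The difficulty in our setting is that each frequency has its own unknown noise level and is observed only once per stretch, as in the problem of Neyman and Scott [14]. One strong spectral line ruins a difference of periodograms, while discarding large ordinates creates a bias that depends on the unknown levels.

We therefore apply an empirical characteristic function, as in [13, 20], to local Fourier coefficients, as in [15], but we average over frequencies instead of time. The summands are bounded, and the noise enters through a factor common to both stretches. A matrix inequality for exponential martingales (Lemma 5.3) allows $\sigma$ to depend on $B$.

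Section 2 contains the estimators, the main technical result (Theorem 2.1) and its statistical consequences. Lower bounds are proved in Section 3, and Section 4 works out examples relevant to turbulence. The proof of Theorem 2.1 is given in Section 5. Our results concern rates of convergence. We do not prove a central limit theorem, and the numerical thresholds in the estimators are chosen for the proofs and not tuned for finite samples.

## 2 Main result

Write $t_i=i/n$, $\mathbf e(x)=e^{2\pi\mathrm ix}$ and $\hat g(\lambda)=\int g(t)\mathbf e(-\lambda t)\,dt$. All ingredients of (1.1) may depend on $n$, but the constants in the assumptions may not. Our bounds are therefore uniform over models that share these constants. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$.

Fix $h\in(0,\frac14)$ and $\zeta\in\mathbb R$. With $h_1=0$ and $h_2=\lfloor nh\rfloor/n$, define two windows by

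$$\phi(t)=\exp\Big(\zeta t-\frac1t-\frac1{1-h-t}\Big)\mathbf 1_{(0,1-h)}(t),\qquad \phi_j=\phi(\cdot-h_j),\quad j=1,2.$$

The volatilities seen through these windows, and their differences, are

$$\sigma^2_{(j)}=\int_0^1\phi_j(t)^2\sigma_t^2\,dt,\qquad \rho^2_{(j)}=\frac1n\sum_i\phi_j(t_i)^2\rho_{t_i}^2,\qquad \Delta=\sigma^2_{(1)}-\sigma^2_{(2)},\qquad \Delta'=\rho^2_{(1)}-\rho^2_{(2)}.$$

**Assumption A.** (i) The kernel $g\in L^1\cap L^2$ vanishes on $(-\infty,0]$, and $\hat g$ is $C^1$. There are constants $C_0$ and $1<p_1\le p_2$ and an even function $s$, equal to $1$ on $[-1,1]$, such that $(\mu/\lambda)^{p_1}\le s(\lambda)/s(\mu)\le(\mu/\lambda)^{p_2}$ for $1\le\lambda\le\mu$ and

$$|\hat g(\lambda)|^2+(1+\lambda^2)|\hat g'(\lambda)|^2\le C_0s(\lambda)\quad(\lambda\in\mathbb R),\qquad |\hat g(\lambda)|^2\ge s(\lambda)/C_0\quad(|\lambda|\ge C_0). \tag{2.1}$$

(ii) $B$ is a Brownian motion for a filtration contained in a $\sigma$-field $\mathcal F$. The process $\sigma$ is progressively measurable with bounded paths, and $A$ and $\rho$ are $\mathcal F$-measurable. For every $\varepsilon>0$ there are $M<\infty$ and events $\Omega_n\in\mathcal F$, with $\mathbb P(\Omega_n)\ge1-\varepsilon$ for large $n$, such that the following holds for $j=1,2$. On $\Omega_n$, we have $|\sigma|,|\rho|\le M$ and $\sigma^2_{(j)},\rho^2_{(j)}\ge1/M$, and $\phi_jA$ is absolutely continuous with

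$$\|(\phi_jA)'(\cdot+\delta)-(\phi_jA)'\|_{L^2(\mathbb R)}^2\le M\delta^{-2}s(1/\delta),\qquad 0<\delta\le1. \tag{2.2}$$

Moreover,

$$\sup_{0\le x<1/n}\mathbb E\Big[\mathbf 1_{\Omega_n}\Big|\frac1n\sum_{i=0}^{n-1}(\phi_j\sigma)^2(x+t_i)-\sigma^2_{(j)}\Big|\Big]\le\frac M{\sqrt n}. \tag{2.3}$$

**Assumption B.** The $Z_i$ are independent and centered, with unit variance and uniformly bounded fourth moments. We have $N=N'+N''$, where $N'$ is a centered stationary Gaussian sequence and $N''_i=\sum_{m\in\mathbb Z}\psi_{i-m}W_m$ with $\psi\in\ell^2$. The $W_m$ are i.i.d. with a fixed law that has mean zero, unit variance, a finite fourth moment and $\limsup_{x\to\infty}|\mathbb Ee^{\mathrm ixW_0}|<1$. Finally, $\mathcal F$, $Z$, $N'$ and $W$ are independent, $\tau\ge0$ is deterministic, and $\tau^2+\operatorname{Var}N_0\le n^{C_0}$.

Part (i) of Assumption A holds for the gamma kernel $t^{H-1/2}e^{-t}$. It also holds for $t^{H-1/2}$ after a smooth cutoff beyond $t=1$, which does not change $X$. It further allows spectral bumps and changes of slope.

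Suppose that $s(\lambda)=(1\vee|\lambda|)^{-2H-1}$ and $A_t=X_0+\int_0^ta_r\,dr$. Then (2.2) holds for bounded $a$ if $H\le\frac12$, and for $(H-\frac12)$-Hölder $a$ otherwise.

Condition (2.3) holds if $\sigma^2$ is $\frac12$-Hölder in $L^1$. It also holds if $t\mapsto\mathbb E[\sigma_r^2\sigma_t^2]$ is bounded and of bounded variation, uniformly in $r$. Indeed, the error in (2.3) is the integral of $\sigma^2$ against a signed measure of bounded total variation that gives mass $O(1/n)$ to every interval, so its second moment is $O(1/n)$. This covers exponentials of stationary fractional Ornstein–Uhlenbeck processes of any roughness.

We pre-average with oscillating weights. For a sequence $U$, or a process sampled at the $t_i$, set

$$\overline U^j_k=\sum_{i=0}^nw^j_{k,i}U_i,\qquad w^j_{k,i}=\frac2n\,\phi_j(t_i)\cos\big(2\pi k(t_i-h_j)\big).$$

By stationarity, $f_k=\frac12\operatorname{Var}\overline N^j_k$ does not depend on $j$. The variable $\overline Y^j_k$ will behave like a centered Gaussian with variance $2V^j_k$, where

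$$V^j_k=\sigma^2_{(j)}S(k)+\rho^2_{(j)}\frac{\tau^2}n+f_k,\qquad S(k)=\sum_{p\in\mathbb Z}|\hat g(k+pn)|^2. \tag{2.4}$$

Let $\ell_n=e^{\sqrt{\log n}}$. A *block* is a set of integers $J=\{K,\dots,K+L-1\}$ with $\ell_n\le L\le K/2$ and $K\le n/\ell_n$. Let $F$ be the spectral measure of $N$ on $\mathbb R/n\mathbb Z$, so that $\mathbb E[N_0N_i]=\int\mathbf e(\lambda t_i)F(d\lambda)$, and put $F_m=F([m-\frac12,m+\frac12])$. Standard white noise has $F_m=1/n$. The *noise floor* of $J$ is

$$\nu_J=\frac{\tau^2}n+\inf\Big\{v>0:\sum_{m=K-L}^{K+2L}\log^8(1+F_m/v)\le L\Big\}. \tag{2.5}$$

The infimum is at most $C_p(L^{-1}\sum_mF_m^p)^{1/p}$ for every $p\in(0,1]$. It is insensitive to peaks: if $v\ge n^{-C}$ and $F_m\le v$ for all but $L/(\log n)^9$ of these indices, it is $O(v)$.

The characteristic function will be evaluated at a level chosen from the data. Let $\mathcal V_n=\{4^m:m\in\mathbb Z,\ |m|\le(\log n)^2\}$ and

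$$Q_J(v)=\frac1L\sum_{k\in J}\sum_{j=1}^2\big(1-\cos(\overline Y^j_k/\sqrt v)\big).$$

Say that $v\in\mathcal V_n$ *passes* if $Q_J(4^mv)\le\frac18(1+m)^{-5}$ for all $m\ge0$ with $4^mv\in\mathcal V_n$. Let $\hat v_J$ be the smallest level that passes, or $\max\mathcal V_n$ if none does. For $u\in\mathbb R^J$, write $\|u\|=\max|u_k|+L\max|u_{k+1}-u_k|$.

**Theorem 2.1.** *Grant Assumptions A and B, and let $\mathcal J_n$ be a deterministic family of $O(\log n)$ blocks. For every $\varepsilon>0$ there is $C<\infty$ with the following property. For all large $n$, there are an event $\Omega_n'$ of probability at least $1-\varepsilon$ and random variables $\xi_J\ge1$ with $\mathbb E[\xi_J\mathbf 1_{\Omega'_n}]\le C$ such that, on $\Omega_n'$, for every $J\in\mathcal J_n$ and $v=\hat v_J$:*

*(a) $s(K)/C\le v\le C(s(K)+\nu_J)$;*

*(b) $V^1_k\vee V^2_k\le v/3$ for at least half of the $k\in J$;*

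*(c) for $j=1,2$ and all $u\in\mathbb R^J$,*

$$\Big|\sum_{k\in J}u_k\big(\cos(\overline Y^j_k/\sqrt v)-e^{-V^j_k/v}\big)\Big|\le\xi_J\sqrt L\,\|u\|.$$

We first use this result to recover the physical spectrum. Define

$$\widehat D_J=\hat v_J\log\frac{\sum_{k\in J}\cos(\overline Y^2_k/\sqrt{\hat v_J})}{\sum_{k\in J}\cos(\overline Y^1_k/\sqrt{\hat v_J})}$$

if both sums are positive, and $\widehat D_J=0$ otherwise.

**Theorem 2.2.** *Under Assumptions A and B, for every deterministic sequence of blocks,*

$$\widehat D_J=\Delta\,S(K)+\Delta'\frac{\tau^2}n+O_{\mathbb P}\Big(\frac{s(K)+\nu_J}{\sqrt L}+\frac LK\,s(K)\Big).$$

*In particular, suppose that $\rho$ is constant in time or $\tau=0$, that $L=o(K)$, and that $\nu_J=o(\sqrt L\,s(K))$. Then $\widehat D_J/|\hat g(K)|^2-\Delta\to0$ in probability. The factor $\Delta$ is the same for all blocks.*

*Proof.* Let $v=\hat v_J$. By Theorem 2.1(b), the sums $\sum_ke^{-V^j_k/v}$ are of order $L$. By (c), replacing the cosines by $e^{-V^j_k/v}$ changes the logarithm by $O_{\mathbb P}(L^{-1/2})$.

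After this replacement, the ratio is a weighted average of the numbers $e^{(V^1_k-V^2_k)/v}$, whatever the $f_k$ are. So $v$ times its logarithm lies between the smallest and the largest value of $V^1_k-V^2_k=\Delta S(k)+\Delta'\tau^2/n$. By (2.1), $|S(k)-S(K)|\lesssim s(K)L/K$ on $J$, and the first claim follows from (a).

For the second claim, note that $\Delta'\tau^2=0$ and $S(K)=|\hat g(K)|^2(1+O(K/n))$. ∎

Next, we estimate the roughness parameter. Fix $0<H_-<H_+<1$ and suppose that, for some unknown $H\in[H_-,H_+]$ and $b>0$, uniformly in $n$,

$$s(\lambda)=(1\vee|\lambda|)^{-2H-1},\qquad |\hat g(\lambda)|^2=b|\lambda|^{-2H-1}\big(1+O(|\lambda|^{-1/2})\big). \tag{2.6}$$

Then $b\asymp1$ by (2.1). Let $\mathcal K_n$ be the set of powers of $2$ in $[2\ell_n,n/\ell_n]$. To $K\in\mathcal K_n$ we attach the block $J$ with $L=K/2$, and we write $\nu_K,\hat v_K,\xi_K$ for the corresponding quantities. For $\theta=(\alpha,\beta,\beta')\in[H_-,H_+]\times[-1,1]^2$, put

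$$x_k(\theta)=\beta E_\alpha(k/K)+\beta',\qquad E_\alpha(z)=\sum_{p\in\mathbb Z}|z+pn/K|^{-2\alpha-1}.$$

Let $(\widehat H_K,\hat\beta_K,\hat\beta'_K)$ be a measurable minimizer of

$$\mathcal C_K(\theta)=\sum_{k\in J}\Big\{e^{x_k(\theta)}\cos\big(\overline Y^1_k/\sqrt{\hat v_K}\big)+e^{-x_k(\theta)}\cos\big(\overline Y^2_k/\sqrt{\hat v_K}\big)\Big\}.$$

Call $K$ *eligible* if $\sqrt K|\hat\beta_K|\ge(\log n)^2$. Let $\widehat K$ maximize $K\hat\beta_K^4$ over the eligible $K$, with $\widehat K=\min\mathcal K_n$ if there are none. Our estimator is $\widehat H=\widehat H_{\widehat K}$.

**Theorem 2.3.** *Grant Assumptions A and B and (2.6), and let $K_n\in\mathcal K_n$ be deterministic.*

*(a) We have $|\Delta|\,|\widehat H_{K_n}-H|=O_{\mathbb P}\big(K_n^{-1/2}(1+K_n^{2H+1}\nu_{K_n})\big)$.*

*(b) If*

$$\nu_{K_n}=O(K_n^{-2H-1}), \tag{2.7}$$

*then $|\Delta|\sqrt{K_n}\,|\widehat H-H|\,\mathbf 1\{|\Delta|\sqrt{K_n}\ge(\log n)^3\}=O_{\mathbb P}(1)$.*

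*Proof.* We work on the event $\Omega_n'$ for the blocks attached to $\mathcal K_n$. Fix $K$, let $v=\hat v_K$, and define $\theta_0=(H,\beta_K,\beta_K')$ by

$$\beta_K=\frac{\Delta bK^{-2H-1}}{2v},\qquad\beta_K'=\frac{\Delta'\tau^2}{2nv}.$$

By Theorem 2.1(b), $|\beta'_K|\le\frac16$ and $|\beta_K|\le\frac16(\frac32)^3+o(1)<1$. So $\theta_0$ lies in the parameter set. By (2.6),

$$y_k:=\frac{V^1_k-V^2_k}{2v}=x_k(\theta_0)+O(K^{-1/2}).$$

Given $\theta$, set $u_k=x_k(\theta)-x_k(\theta_0)$ and $d=|\beta-\beta_K|+|\beta'-\beta'_K|+|\beta_K||\alpha-H|$. We claim that, for some $c>0$ and all large $n$,

$$\|u\|\lesssim d,\qquad |u_k|\ge cd\ \text{ for at least three quarters of the }k\in J. \tag{2.8}$$

Indeed, $u_k$ is the value at $z=k/K$ of

$$(\beta-\beta_K)E_\alpha+(\beta'-\beta'_K)+\beta_K(\alpha-H)\frac{E_\alpha-E_H}{\alpha-H},$$

where the quotient is read as a derivative if $\alpha=H$. Since $n/K\ge\ell_n$, the function $E_\alpha(z)$ converges to $z^{-2\alpha-1}$ with all derivatives, uniformly on $[H_-,H_+]\times[1,\frac32]$. This gives the first assertion.

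If the second failed, then along a subsequence $u/d$ would converge uniformly to a nontrivial linear combination of $1$, $z^{-2\alpha-1}$ and $(z^{-2\alpha-1}-z^{-2H-1})/(\alpha-H)$ with infinitely many zeros in $[1,\frac32]$. This is impossible, because these functions are analytic and linearly independent.

Replacing the cosines in $\mathcal C_K(\theta)$ by $e^{-V^j_k/v}$ gives

$$2\sum_{k\in J}\pi_k\cosh\big(x_k(\theta)-y_k\big),\qquad \pi_k=e^{-(V^1_k+V^2_k)/(2v)}.$$

The stationary noise affects only the positive weights $\pi_k$, and half of these are at least $e^{-1/3}$. We use $\cosh(x+u)-\cosh x\ge u\sinh x+u^2/2$ together with (2.8). We also apply Theorem 2.1(c) to the vectors $e^{\pm x_k(\theta)}-e^{\pm x_k(\theta_0)}$, whose norms are $\lesssim d$. This yields

$$\mathcal C_K(\theta)-\mathcal C_K(\theta_0)\ge c'Kd^2-C\xi_K\sqrt K\,d.$$

The left-hand side is nonpositive at the minimizer. Together with Theorem 2.1(a), we obtain

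$$|\hat\beta_K-\beta_K|+|\beta_K||\widehat H_K-H|\lesssim\frac{\xi_K}{\sqrt K},\qquad \frac{|\Delta|}{1+K^{2H+1}\nu_K}\lesssim|\beta_K|\lesssim|\Delta|. \tag{2.9}$$

This proves (a).

For (b), Markov's inequality gives $\max_K\xi_K\le(\log n)^{3/2}$ outside an event of vanishing probability. Then (2.9) shows that $\hat\beta_K/\beta_K\in[\frac12,2]$ for all eligible $K$, and that $K_n$ is eligible if $|\Delta|\sqrt{K_n}\ge(\log n)^3$. In that case $\widehat K\beta_{\widehat K}^4\gtrsim K_n\Delta^4$, and in particular $\widehat K\ge cK_n$. By (2.9),

$$|\Delta|\sqrt{K_n}\,|\widehat H-H|\lesssim\Big(\frac{K_n}{\widehat K}\Big)^{1/4}\xi_{\widehat K}\le\sum_{K\in\mathcal K_n,\ K\ge cK_n}\Big(\frac{K_n}K\Big)^{1/4}\xi_K.$$

The right-hand side has bounded expectation on $\Omega_n'$. ∎

Both theorems are useful only if $\Delta\ne0$. A generic pair of windows detects any variation of $\sigma^2$, so it suffices to draw $(h,\zeta)$ from a density, independently of the data.

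**Proposition 2.4.** *Suppose that $\sigma$ has bounded paths and does not depend on $n$. For Lebesgue-almost every $(h,\zeta)$, $\Delta$ converges almost surely to a limit that is nonzero on the event that $\sigma^2$ is not a.e. constant on $[0,1]$. On this event, the hypotheses of Theorem 2.3(b) imply $\widehat H-H=O_{\mathbb P}(K_n^{-1/2})$.*

*Proof.* The limit is $\int_0^{1-h}\phi(t)^2(\sigma_t^2-\sigma_{t+h}^2)\,dt$. Fix a path for which $\sigma^2$ is not a.e. constant. Call $h\in(0,\frac14)$ a period if $\sigma^2_{t+h}=\sigma_t^2$ for a.e. $t\in(0,1-h)$.

The difference of two periods is a period of $\sigma^2$ restricted to $(\frac14,1)$. If there were infinitely many periods, these differences could be made arbitrarily small. Then $\sigma^2$ would be a.e. constant on $(\frac14,1)$, and hence on $(0,1)$. So there are only finitely many.

If $h$ is not a period, the limit is, as a function of $\zeta$, the Laplace transform of a nonzero compactly supported function. It therefore has at most countably many zeros. Fubini's theorem gives the first claim. The second follows because $\sqrt{K_n}/(\log n)^3\to\infty$. ∎

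## 3 Lower bounds

**Theorem 3.1.** *Fix $H\in(H_-,H_+)$, a sequence $K_n\in\mathcal K_n$ and a bounded sequence $\delta_n\ge0$. Let $\sigma$ be deterministic, with $1\le\sigma^2\le1+\delta_n$, and let it satisfy (2.3). There is $c>0$ such that, in each of the cases below and for all large $n$, there are two Gaussian models with volatility $\sigma$ that satisfy Assumptions A and B and (2.6), have roughness parameters $H$ and $H+\eta_n$, and give laws of $Y$ at total variation distance at most $\frac12$.*

*(a) $\eta_n=cK_n^{-1/2}$. Both models have the same noise and satisfy (2.7).*

*(b) $\eta_n=\min\{c/(\delta_n\sqrt{K_n}),1/\log K_n\}$. Both models satisfy (2.7).*

*(c) $\sigma\equiv1$ and $\eta_n=cn^{-1/(4H+3)}$. In both models, $\tau=0$ and $F$ has a density between $1/n$ and $3/n$.*

*Consequently, in one of the two models, any given estimator has an error of at least $\eta_n/2$ with probability at least $\frac14$.*

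By (a), the rate in Proposition 2.4 is optimal under (2.7), even for a statistician who knows $\sigma$ and the law of the noise, but not $b$.

The bound in (b) is also sharp. Let $\sigma^2=1+\delta_nw$ for a fixed nonconstant Lipschitz function $w$ with values in $[0,1]$. Then $|\Delta|\asymp\delta_n$ for generic windows, so $\widehat H_{K_n}$ attains the rate $(\delta_n\sqrt{K_n})^{-1}$ under (2.7). By Theorem 2.1(a), the estimator $-\frac12(1+\log\hat v_{K_n}/\log K_n)$ attains $1/\log K_n$.

*Proof of Theorem 3.1.* For centered Gaussian laws with covariance matrices $\Sigma_\eta$, the Fisher information is $\frac12\|\Sigma_\eta^{-1/2}\dot\Sigma_\eta\Sigma_\eta^{-1/2}\|_{\rm HS}^2$, where the dot denotes $\partial_\eta$. By the Cauchy–Schwarz inequality, the total variation distance between the endpoints of such a path is at most

$$\int\|\Sigma_\eta^{-1/2}\dot\Sigma_\eta\Sigma_\eta^{-1/2}\|_{\rm HS}\,d\eta. \tag{3.1}$$

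Let $K=K_n$, $\rho\equiv1$ and $z=1+2\pi\mathrm i\lambda$. For $0\le\eta\le1/\log K$, the kernels

$$g_\eta(t)=\frac{K^\eta t^{H+\eta-1/2}e^{-t}}{\Gamma(H+\eta+\frac12)}\mathbf 1_{\{t>0\}},\qquad \hat g_\eta=K^\eta z^{-H-\eta-1/2}, \tag{3.2}$$

satisfy (2.1) and (2.6) uniformly, with roughness parameter $H+\eta$. Moreover, $|\hat g_\eta|\le e|\hat g_0|$.

We have $\partial_\eta\hat g_\eta=\hat g_\eta\log(1+K/z)-\hat g_\eta\log(1+z/K)$. The function $\log(1+K/z)$ is the Fourier transform of $l(t)=e^{-t}(1-e^{-Kt})t^{-1}\mathbf 1_{\{t>0\}}$. So $\dot g_\eta=g_\eta*l-r_\eta$, where

$$\|l\|_{L^2}^2\le2K,\qquad\|r_\eta\|_{L^2}^2\lesssim\int|z|^{-2H-1}|\log(1+z/K)|^2\,d\lambda\lesssim K^{-2H}.$$

Define $\mathcal G_\eta:L^2(0,1)\to\mathbb R^{n+1}$ by $\mathcal G_\eta u=((g_\eta*u)(t_i))_i$, and let $\tau^2=nK^{-2H-1}$. All the kernels vanish on the negative half-line, so $\dot{\mathcal G}_\eta=\mathcal G_\eta\mathcal L-\mathcal R_\eta$, where $\mathcal L$ is convolution with $l$ on $L^2(0,1)$. Here $\|\mathcal L\|^2_{\rm HS}\le2K$ and $\|\mathcal R_\eta\|_{\rm HS}^2\lesssim nK^{-2H}=\tau^2K$.

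If $\Sigma\ge\mathcal G_\eta\mathcal G_\eta^*+\tau^2I$, it follows that $\|\Sigma^{-1/2}\mathcal G_\eta\|_{\rm op}\le1$ and $\|\Sigma^{-1/2}\dot{\mathcal G}_\eta\|_{\rm HS}\lesssim\sqrt K$. Hence, for every bounded function $w$ acting by multiplication,

$$\|\Sigma^{-1/2}\partial_\eta(\mathcal G_\eta w\mathcal G_\eta^*)\Sigma^{-1/2}\|_{\rm HS}\lesssim\|w\|_\infty\sqrt K. \tag{3.3}$$

(a) Take $A=N=0$ and Gaussian $Z$. Then (2.7) holds, and $\Sigma_\eta=\mathcal G_\eta\sigma^2\mathcal G_\eta^*+\tau^2I$. Apply (3.1) and (3.3).

(b) Keep $Z$ and $\tau$, extend $B$ to the real line, and take $A_t=\int_{-\infty}^0g_\eta(t-r)\,dB_r$. The first two derivatives of $A$ have second moments $O(t^{-4})$ on $(0,1]$. So $\mathbb E\|(\phi_jA)''\|_{L^2}^2\lesssim1$, which gives (2.2). With unit volatility, $X$ would now be stationary with spectral density $|\hat g_\eta|^2$.

Let $N$ be sampled from a stationary Gaussian process with spectral density $e^2|\hat g_0|^2-|\hat g_\eta|^2$. Then (2.7) holds, and

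$$\Sigma_\eta=\Sigma'+\mathcal G_\eta(\sigma^2-1)\mathcal G_\eta^*\ge\mathcal G_\eta\mathcal G_\eta^*+\tau^2I,$$

where $\Sigma'$ does not depend on $\eta$. Apply (3.1) and (3.3) with $w=\sigma^2-1$.

(c) As in classical lower bounds for the memory parameter [9], we make the two observed spectra agree outside a low-frequency band. Use (3.2) with $K=n^{2/(4H+3)}$ and $\eta=cK^{-1/2}$, and take $A$ as in (b). The difference $D=|\hat g_0|^2-|\hat g_\eta|^2$ satisfies $|D|\lesssim\eta|\hat g_0|^2\,|\log(|z|/K)|$.

Denote periodization modulo $n$ by a circle. Then $|(D\mathbf 1_{\{|\lambda|>K\}})^\circ|\lesssim\eta K^{-2H-1}=c/n$. For small $c$ we may therefore give $F$ the density $2/n$ in the first model and $2/n+(D\mathbf 1_{\{|\lambda|>K\}})^\circ$ in the second. On $[-\frac n2,\frac n2]$, the two spectral densities of $Y$ are $f=(|\hat g_0|^2)^\circ+2/n$ and $f-u$, where $u=D\mathbf 1_{\{|\lambda|\le K\}}$. They satisfy

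$$\sup|u/f|\to0,\qquad\int(u/f)^2\,d\lambda\lesssim\eta^2K=c^2.$$

Let $T(f)$ denote the Toeplitz matrix associated with $f$. By (3.1) along the straight line between the two covariances, it suffices to prove

$$\|T(f)^{-1/2}T(u)T(f)^{-1/2}\|_{\rm HS}^2\lesssim\int(u/f)^2\,d\lambda. \tag{3.4}$$

Let $(P_m)$ be an orthonormal basis in $L^2(f)$ of the polynomials $P(\lambda)=\sum_{i=0}^ny_i\mathbf e(\lambda t_i)$. By Bessel's inequality, the left-hand side of (3.4) is at most $\int(u/f)^2f\sum_m|P_m|^2$.

Fix $\chi\in C_c^\infty$ equal to $1$ on $[0,1]$. Then $P(\lambda)=\int_{\mathbb R}P(\lambda+x)\hat\chi(x)\,dx$. Since $f(\lambda)\lesssim(1+|x|)^3f(\lambda+x)$, the Cauchy–Schwarz inequality gives $f(\lambda)|P(\lambda)|^2\lesssim\|P\|^2_{L^2(f)}$ for every $P$. This means that $f\sum_m|P_m|^2\lesssim1$, which proves (3.4). ∎

## 4 Application to turbulence

We illustrate the results with three kinds of instrument noise. Throughout, Assumptions A and B and (2.6) hold, $\sigma^2$ is a fixed process that is almost surely not a.e. constant, and the windows are generic.

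**Drift and interference.** Let $H=\frac13$ and $\tau\le1$. Suppose that $F$ is the sum of a density of order at most $1/n$, an arbitrary measure on $\{|\lambda|\le n^{3/5}\}$, and up to $\sqrt n$ spectral lines at arbitrary positions. Then (2.7) holds for some $K_n\asymp n^{3/5}$, so

$$\widehat H-\tfrac13=O_{\mathbb P}(n^{-3/10}).$$

This is the optimal rate for fractional Brownian motion in Gaussian white noise [18]. With constant volatility, no rate better than $n^{-3/13}$ is possible, even without the last two components.

If $\rho$ is constant, Theorem 2.2 recovers the physical spectrum at frequencies $4n^{3/5}\le K=o(n^{6/7})$, although the signal falls below a noise level of $1/n$ at frequencies of order $n^{3/5}$. That theorem does not use (2.6). So a bump in the spectrum of the flow appears in $\widehat D_J$, while a bump in the spectrum of $N$ does not.

**Noise with long or negative memory.** Let $\tau=0$, and let $N$ be a fixed sequence whose spectral density on $[-\pi,\pi]$ is $O(|\omega|^{-2d})$, where $d<\frac12$ is unknown. Then $F_m\lesssim n^{2d-1}m^{-2d}$ for $m\ge1$, and (2.7) holds with $K_n\asymp n^{(1-2d)/(2H+1-2d)}$. Hence

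$$\widehat H-H=O_{\mathbb P}\big(n^{-(1-2d)/(4H+2-4d)}\big).$$

For $d=0,-1,-2,\dots$, this is the rate shown to be optimal in [19] for constant volatility and noise of known shape.

**Noise that imitates Kolmogorov's law.** Let $\tau=0$, and let $N$ be sampled from a stationary Gaussian process whose spectral density decays like $\lambda^{-5/3}$. Suppose that the flow has $H>\frac13$. The noise then dominates at all high frequencies, and the data follow the $-5/3$-law although the flow does not. Theorem 2.3(a) with $K_n=\max\mathcal K_n$ gives

$$\widehat H_{K_n}-H=O_{\mathbb P}\big(n^{2(H-1/3)-1/2+o(1)}\big).$$

So the true exponent is recovered whenever $H-\frac13<\frac14$. For a sum of two independent fractional Brownian motions, a gap larger than $\frac14$ is known to make the law equivalent to that of the rougher summand [21].

## 5 Proof of Theorem 2.1

Take $M$ and $\Omega_n$ from Assumption A, with $\varepsilon/2$ in place of $\varepsilon$. Truncating $\sigma$ and $\rho$ at $\pm M$ changes nothing on $\Omega_n$, so we assume that $|\sigma|,|\rho|\le M$ everywhere. We take $n$ large, and all constants are uniform over blocks.

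Fix a block $J$ and a window $j$, and omit the superscript $j$ where possible. Put $\bar s=s(K)+\tau^2/n$. Up to and including Proposition 5.6, $v$ is a deterministic level with $v\ge\bar s/C_1$, where $C_1$ is an arbitrary fixed constant. Both $\bar s$ and $1/\bar s$ are at most polynomial in $n$, and $\ell_n$ eventually exceeds every power of $\log n$.

By Assumption A, for $K\le k\le 3K/2$ and $p\in\mathbb Z$,

$$s(\lambda)\le(1+|\lambda-\mu|)^{p_2}s(\mu),\qquad s(k+pn)\lesssim(1+|p|)^{-p_1}s(K),\qquad S(k)\asymp s(K). \tag{5.1}$$

Cauchy's formula, on discs whose radius is half the distance to $\{0,1-h\}$, gives $\|\phi^{(m)}\|_\infty\le C^{m+1}(m!)^2$. Integrating by parts and optimizing over $m$, we get

$$|\hat\phi(x)|\lesssim e^{-c\sqrt{|x|}}. \tag{5.2}$$

By Poisson summation,

$$\sum_iw_{k,i}\mathbf e(\lambda t_i)=\mathbf e(\lambda h_j)\Phi_k(\lambda),\qquad\Phi_k(\lambda)=\sum_{p\in\mathbb Z}\big\{\hat\phi(k+pn-\lambda)+\hat\phi(-k+pn-\lambda)\big\}. \tag{5.3}$$

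We treat the components of $Y$ in turn, starting with the trend.

**Lemma 5.1.** *On $\Omega_n$, we have $\sum_{k\in J}\overline A_k^2\lesssim s(K)$.*

*Proof.* Let $a=\phi_jA$, $\delta=\lfloor n/(4K)\rfloor/n$ and $a_2=a(\cdot+2\delta)-2a(\cdot+\delta)+a$. Passing from $a$ to $a_2$ multiplies the discrete Fourier coefficient at $k$ by $(\mathbf e(k\delta)-1)^2$. This factor is bounded away from zero on $J$, because $k\delta\in[\frac18,\frac38]$.

The function $a_2$ is supported in $[-1,1]$, and $a_2(t)=\int_t^{t+\delta}(a'(r+\delta)-a'(r))\,dr$. By Parseval's identity, the Cauchy–Schwarz inequality and (2.2),

$$\sum_{k\in J}\overline A_k^2\lesssim\frac1n\sum_{i\in\mathbb Z}a_2(t_i)^2\le\delta^2\|a'(\cdot+\delta)-a'\|_{L^2}^2\lesssim s(K).\qquad∎$$

The pre-average of $X-A$ is $I_k=\int_0^1\gamma_k\sigma\,dB$, where $\gamma_k(r)=\sum_iw_{k,i}g(t_i-r)$. We need some information on the brackets of these integrals.

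**Lemma 5.2.** *The random matrix $G_{kl}=v^{-1}\int_0^1\gamma_k\gamma_l\sigma^2\,dr$, $k,l\in J$, satisfies $\|G\|_{\rm op}\lesssim1$ and*

$$\mathbb E\Big[\mathbf 1_{\Omega_n}\sum_{k\in J}\big|\tfrac12G_{kk}-\sigma^2_{(j)}S(k)/v\big|\Big]\lesssim\sqrt L.$$

*Proof.* The integers $\pm k+pn$ are distinct, and $\sum_{m\in\mathbb Z}|\hat\phi(m-\lambda)|$ is bounded. So Plancherel's identity, (5.3), the Cauchy–Schwarz inequality and (5.1) give

$$\Big\|\sum_ku_k\gamma_k\Big\|_{L^2}^2=\int|\hat g|^2\Big|\sum_ku_k\Phi_k\Big|^2\lesssim\sum_k|u_k|^2\sum_p\int s(\lambda)|\hat\phi(k+pn-\lambda)|\,d\lambda\lesssim s(K)\sum_k|u_k|^2.$$

This proves the first claim.

Next, write $\gamma_k=2\operatorname{Re}(\mathbf e(kh_j)\Gamma_k)$ with $\Gamma_k(r)=n^{-1}\sum_i\phi_j(t_i)\mathbf e(-kt_i)g(t_i-r)$. We compare $\Gamma_k$ with

$$\widetilde\Gamma_k(r)=\phi_j(r)\mathbf e(-kr)P_k(r),\qquad P_k(r)=\sum_p\hat g(k+pn)\mathbf e(-pnr).$$

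The function $P_k$ has period $1/n$, and $n\int_0^{1/n}|P_k|^2=S(k)$. We have

$$\int(\Gamma_k-\widetilde\Gamma_k)(r)\mathbf e(\lambda r)\,dr=\sum_p\big(\hat g(\lambda)-\hat g(k+pn)\big)\hat\phi_j(k+pn-\lambda).$$

By (2.1) and (5.1), $|\hat g(\lambda)-\hat g(\mu)|\lesssim\sqrt{s(\mu)}\,|\mu|^{-1}(1+|\lambda-\mu|)^{p_2/2+2}$. Summing over $p$ gives $\|\Gamma_k-\widetilde\Gamma_k\|_{L^2}\lesssim\sqrt{s(K)}/K$. Therefore

$$\frac v2G_{kk}=\int(\phi_j\sigma)^2|P_k|^2\,dr+\operatorname{Re}\Big(\mathbf e(2kh_j)\int(\phi_j\sigma)^2\mathbf e(-2kr)P_k^2\,dr\Big)+O\Big(\frac{s(K)}K\Big).$$

Let $R_m(x)=n^{-1}\sum_{i=0}^{n-1}(\phi_j\sigma)^2(x+t_i)\mathbf e(-mt_i)$. The first integral equals $n\int_0^{1/n}|P_k|^2R_0$. By (2.3), it differs from $\sigma^2_{(j)}S(k)$ by $O(s(K)/\sqrt n)$ in $L^1(\Omega_n)$.

The second integral has modulus at most $n\int_0^{1/n}P_*^2|R_{2k}|$, where $P_*=|P_K|+\sum_{k\in J}|P_{k+1}-P_k|$. Parseval's identity gives $\sum_{k\in J}|R_{2k}(x)|\lesssim\sqrt L$ for every $x$. Moreover, by (2.1),

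$$n\int_0^{1/n}|P_{k+1}-P_k|^2=\sum_p|\hat g(k+1+pn)-\hat g(k+pn)|^2\lesssim\frac{s(K)}{K^2},$$

so $n\int_0^{1/n}P_*^2\lesssim s(K)$. Summing the three errors over $k$ and dividing by $v\gtrsim s(K)$ proves the second claim. ∎

The $I_k$ need not be conditionally Gaussian, and the rows of $G$ need not have bounded $\ell^1$-norms. The next lemma requires neither. It uses Schur's inequality $\|G\circ G'\|_{\rm op}\le\|G\|_{\rm op}\|G'\|_{\rm op}$ for entrywise products. By expanding the exponential, this implies, for any matrix $G$,

$$\big\|(e^{\pm G_{kl}}-1)_{k,l}\big\|_{\rm op}\le e^{\|G\|_{\rm op}}-1. \tag{5.4}$$

**Lemma 5.3.** *For deterministic $u_k$ with $|u_k|\le1$,*

$$\mathbb E\Big[\mathbf 1_{\Omega_n}\Big|\sum_{k\in J}u_k\big(e^{\mathrm iI_k/\sqrt v}-e^{-\sigma^2_{(j)}S(k)/v}\big)\Big|\Big]\lesssim\sqrt L.$$

*Proof.* Let $\mathcal E_k=\exp(\mathrm iI_k/\sqrt v+G_{kk}/2)$. Both $\mathcal E_k$ and

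$$\mathcal E_k\overline{\mathcal E_l}\,e^{-G_{kl}}=\exp\Big(\mathrm i\frac{I_k-I_l}{\sqrt v}+\frac{G_{kk}+G_{ll}-2G_{kl}}2\Big)$$

are terminal values of bounded exponential martingales, so they have mean one. By (5.4) and Lemma 5.2,

$$\mathbb E\Big|\sum_ku_k(\mathcal E_k-1)\Big|^2=\mathbb E\sum_{k,l}u_k\mathcal E_k\,\overline{u_l\mathcal E_l}\,(1-e^{-G_{kl}})\lesssim\sum_k|u_k|^2. \tag{5.5}$$

Put $y_k=S(k)/v\lesssim1$ and decompose

$$e^{\mathrm iI_k/\sqrt v}-e^{-\sigma^2_{(j)}y_k}=\mathcal E_k\big(e^{-G_{kk}/2}-e^{-\sigma^2_{(j)}y_k}\big)+\sum_{m\ge0}\frac{(-\sigma^2_{(j)})^m}{m!}\,y_k^m(\mathcal E_k-1).$$

The first term is controlled by Lemma 5.2. For the series, use that $\sigma^2_{(j)}$ is bounded and apply (5.5) to the deterministic coefficients $u_ky_k^m$. ∎

We now turn to the noise, which we first compare with a Gaussian one. For a centered variable $U$, let $\operatorname{err}(U)=|\mathbb Ee^{\mathrm iU}-e^{-\operatorname{Var}(U)/2}|$.

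**Lemma 5.4.** *Let $U_k=\overline N_k/\sqrt v$ or, conditionally on $\mathcal F$, let $U_k=\tau\overline{\rho Z}_k/\sqrt v$. Then*

$$\sum_{k\in J}\operatorname{err}(U_k)\lesssim1,\qquad\sum_{k,l\in J}\operatorname{err}(U_k-U_l)\lesssim L.$$

*Proof.* In the case of white noise, $U_k$ and $U_k-U_l$ have the form $\sum_ia_iZ_i$ with $|a_i|\lesssim n^{-1/2}$. Expanding the logarithm of the characteristic function gives

$$\operatorname{err}\Big(\sum_ia_iZ_i\Big)\lesssim\Big|\sum_ia_i^3\,\mathbb EZ_i^3\Big|+\frac1n.$$

Let $d_m=n^{-1}\sum_i(\phi_j\rho)^3(t_i)\,\mathbb E[Z_i^3]\cos(2\pi m(t_i-h_j))$. By Parseval's identity, $\sum_{0\le m<n}d_m^2\lesssim1$.

For $U_k-U_l$, the third-order term is $\lesssim n^{-1/2}\sum|d_m|$, where $m$ runs over $k,3k,l,3l,2k\pm l,2l\pm k$. So the double sum is $\lesssim L^{3/2}n^{-1/2}+L^2/n\lesssim L$. For $U_k$, only $m=k$ and $m=3k$ occur, and the single sum is $\lesssim\sqrt{L/n}+L/n\lesssim1$.

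In the case of $N$, adding an independent Gaussian variable does not increase $\operatorname{err}$, so we may assume that $N=N''$. Then $U_k$ and $U_k-U_l$ have the form $\sum_ma_mW_m$. The transform $\sum_ma_m\mathbf e(\lambda m/n)$ is the product of $v^{-1/2}\mathbf e(\lambda h_j)$, the transfer function of $\psi$, and $\Phi_k$ or $\Phi_k-\Phi_l$.

Let $R=(\log n)^3$, and let $E\subset\mathbb R/n\mathbb Z$ be the $R$-neighborhood of $\{\pm k,\pm l\}$. Let $\tilde a$ be the real sequence obtained by restricting the transform of $a$ to $E$. By (5.2), $\|a-\tilde a\|_{\ell^2}\le1/n$. So replacing $a$ by $\tilde a$ changes $\operatorname{err}$ by $O(1/n)$.

No three points of $E$ sum to zero modulo $n$, so $\sum_m\tilde a_m^3=0$. With $q=\sum_m\tilde a_m^2$, Fourier inversion and the Cauchy–Schwarz inequality give $\max_m\tilde a_m^2\le8Rq/n$. We distinguish two cases.

If $q\le(\log n)^2$, the characteristic function equals $\exp(-q/2+O(\sum_m\tilde a_m^4))$, and $\sum_m\tilde a_m^4\lesssim(\log n)^7/n$.

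If $q>(\log n)^2$, then $\sum_m(\tilde a_m^2\wedge1)\ge\min\{q,n/(8R)\}\ge(\log n)^2$. Assumption B implies $|\mathbb Ee^{\mathrm ixW_0}|\le e^{-c(x^2\wedge1)}$. So both the characteristic function and $e^{-q/2}$ are $O(1/n)$.

In either case $\operatorname{err}\lesssim(\log n)^7/n$, which suffices because $L\le n/\ell_n$. ∎

The next lemma explains why peaks in the noise spectrum enter only logarithmically. Define

$$\Lambda(v)=\sum_{k\in J}\big(1+\log^4(1+f_k/v)\big).$$

**Lemma 5.5.** *For complex numbers $u_k$ with $|u_k|\le1$,*

$$\mathbb E\Big[\Big|\sum_{k\in J}u_k\big(e^{\mathrm i\tau\overline{\rho Z}_k/\sqrt v}-e^{-\rho^2_{(j)}\tau^2/(nv)}\big)\Big|^2\,\Big|\,\mathcal F\Big]\lesssim L,\qquad \mathbb E\Big|\sum_{k\in J}u_k\big(e^{\mathrm i\overline N_k/\sqrt v}-e^{-f_k/v}\big)\Big|^2\lesssim\Lambda(v).$$

*Proof.* Let $U$ be as in Lemma 5.4, and now let $G$ denote its covariance matrix. Expanding the square and using that lemma, we get

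$$\mathbb E\Big|\sum_ku_k(e^{\mathrm iU_k}-e^{-G_{kk}/2})\Big|^2=\sum_{k,l}u_k\bar u_l\,e^{-(G_{kk}+G_{ll})/2}(e^{G_{kl}}-1)+O(L). \tag{5.6}$$

For white noise, Parseval's identity gives $\|G\|_{\rm op}\lesssim\tau^2/(nv)\lesssim1$. So (5.6) is $O(L)$ by (5.4). Furthermore,

$$\frac{G_{kk}}2=\frac{\tau^2}{nv}\Big(\rho^2_{(j)}+\frac1n\sum_i(\phi_j\rho)^2(t_i)\cos\big(4\pi k(t_i-h_j)\big)\Big).$$

By Parseval's identity again, the absolute values of the last term in the parentheses sum to $O(\sqrt L)$ over $k\in J$. This proves the first bound.

For $N$, we have $G_{kl}=v^{-1}\int\Phi_k\overline{\Phi_l}\,dF$ and $G_{kk}/2=f_k/v$. By (5.2), (5.3) and the symmetry of $F$,

$$|G_{kl}|\lesssim\sum_{0\le m\le n/2}\frac{F_m}v\,e^{-c\sqrt{|m-k|}-c\sqrt{|m-l|}}. \tag{5.7}$$

Also, $|\hat\phi(x)|\ge\cos(\pi(1-h)/2)\int\phi$ for $|x|\le\frac12$. Hence $F_k\lesssim f_k$ for $k\in J$.

Apart from the factor $u_k\bar u_l$, each summand in (5.6) is a difference of two values of $e^{-x}$, at nonnegative points a distance $|G_{kl}|$ apart. Its modulus is therefore at most $1\wedge|G_{kl}|$. We insert (5.7) and use the subadditivity of $x\mapsto1\wedge x$, together with

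$$\sum_{k,l\in\mathbb Z}1\wedge\big(ye^{-c\sqrt{|k|}-c\sqrt{|l|}}\big)\lesssim1+\log^4(1+y),\qquad y\ge0. \tag{5.8}$$

To see (5.8), count the pairs with $\sqrt{|k|}+\sqrt{|l|}\le(2/c)\log(1+y)$, and bound the other terms by $e^{-c(\sqrt{|k|}+\sqrt{|l|})/2}$.

The indices $m\in J$ thus contribute $O(\Lambda(v))$. The other indices within distance $(\log n)^3$ of $J$ contribute $O((\log n)^7)=O(L)$. The remaining ones contribute $o(1)$, because $\sum_mF_m/v$ is at most polynomial in $n$. ∎

Combining these estimates gives the fluctuation bound at a deterministic level.

**Proposition 5.6.** *For deterministic real $u_k$ with $|u_k|\le1$,*

$$\mathbb E\Big[\mathbf 1_{\Omega_n}\Big|\sum_{k\in J}u_k\big(\cos(\overline Y_k/\sqrt v)-e^{-V_k/v}\big)\Big|\Big]\lesssim\sqrt{\Lambda(v)}.$$

*Proof.* Write $\overline Y_k=\overline A_k+I_k+\tau\overline{\rho Z}_k+\overline N_k$, so that $e^{\mathrm i\overline Y_k/\sqrt v}$ is a product of four factors. By Lemma 5.1, dropping the trend factor changes $\sum_ku_ke^{\mathrm i\overline Y_k/\sqrt v}$ by at most $\sum_k|\overline A_k|/\sqrt v\lesssim\sqrt L$.

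Next, condition on $\mathcal F$ and $Z$, and use Lemma 5.5 to replace the factor of $N$ by $e^{-f_k/v}$. Then condition on $\mathcal F$, and use the same lemma to replace the white-noise factor by $e^{-\rho^2_{(j)}\tau^2/(nv)}$. This number is at most $1$ and does not depend on $k$.

Finally, apply Lemma 5.3 to the deterministic coefficients $u_ke^{-f_k/v}$ and take real parts. ∎

It remains to locate $\hat v_J$. For a positive array $U=(U^j_k)$, let

$$q_U(v)=\frac1L\sum_{k\in J}\sum_{j=1}^2(1-e^{-U^j_k/v}).$$

Let $v(U)$ be the smallest $v\in4^{\mathbb Z}$ such that

$$q_U(4^mv)\le\tfrac18(1+m)^{-5}\qquad\text{for all }m\ge0. \tag{5.9}$$

The map $U\mapsto v(U)$ is monotone, and $v(4U)=4v(U)$. Let $v^*$ be its value at the deterministic array $U^j_k=\bar s+f_k$. On $\Omega_n$ we have $V^j_k\asymp\bar s+f_k$, and hence

$$v(V)\asymp v^*. \tag{5.10}$$

**Lemma 5.7.** *We have $\bar s\le v^*\lesssim s(K)+\nu_J$. Moreover, $\Lambda(v)\lesssim L$ whenever $v\gtrsim v^*$.*

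*Proof.* The lower bound follows from (5.9) with $m=0$. By (5.9), the proportion of $k\in J$ with $f_k>4^mv^*$ is $\lesssim(1+m)^{-5}$. Therefore $\Lambda(v^*)\lesssim L\sum_{m\ge0}(1+m)^3(1+m)^{-5}\lesssim L$, which gives the last claim.

For the upper bound, put $v_0=\bar s+\nu_J$ and $y_m=F_m/v_0$. In the next three displays, $m$ runs from $K-L$ to $K+2L$, so that $\sum_m\log^8(1+y_m)\le L$. The other indices are at distance at least $\ell_n$ from $J$, so (5.7) gives

$$f_k\lesssim\bar s+\sum_mF_me^{-c\sqrt{|m-k|}}.$$

Let $R\ge4$. Arguing as for (5.8), and then treating $y\le\sqrt R$ and $y>\sqrt R$ separately, we get

$$\sum_{k\in\mathbb Z}1\wedge\Big(\frac yRe^{-c\sqrt{|k|}}\Big)\lesssim\min\Big\{\frac yR,\ 1+\log^2(1+y)\Big\}\lesssim\frac{1+\log^8(1+y)}{(\log R)^6}.$$

Hence, for the deterministic array $U$,

$$q_U(Rv_0)\lesssim\frac1R+\frac1{L(\log R)^6}\sum_m\big(1+\log^8(1+y_m)\big)\lesssim(\log R)^{-6}.$$

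If $v\ge4^{m_0}v_0$ with $m_0\ge1$, it follows that $q_U(4^mv)\lesssim(m+m_0)^{-6}\le m_0^{-1}(1+m)^{-5}$ for all $m\ge0$. So (5.9) holds when $m_0$ is a large enough constant. ∎

*Proof of Theorem 2.1.* By (5.10) and Lemma 5.7, we can choose $C_1$ so that $v(V)/16\ge\bar s/C_1$ on $\Omega_n$. For every $v\ge\bar s/C_1$, we have the crude bound $\Lambda(v)\lesssim L(\log n)^4$. There are $O((\log n)^3)$ pairs $(J,v)\in\mathcal J_n\times\mathcal V_n$. So, by Proposition 5.6 and Markov's inequality, there is an event $\Omega_n'\subseteq\Omega_n$ with $\mathbb P(\Omega_n\setminus\Omega'_n)\to0$ on which

$$|Q_J(v)-q_V(v)|\le\ell_n^{-1/4}\qquad\text{for all }J\in\mathcal J_n\text{ and }v\in\mathcal V_n\text{ with }v\ge\bar s/C_1. \tag{5.11}$$

We work on $\Omega_n'$. Note that $v(V)$ lies between two fixed powers of $n$, and that

$$\tfrac18(2+m)^{-5}+\ell_n^{-1/4}\le\tfrac18(1+m)^{-5},\qquad0\le m\le2(\log n)^2. \tag{5.12}$$

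By (5.9), (5.11) and (5.12), the level $4v(V)$ passes.

Suppose that $v(V)/16$ also passed. Then (5.11) and (5.12) would give the inequality in (5.9) for $U=V$ and $v=v(V)/4$, for all $m$ with $4^mv\in\mathcal V_n$. For larger $m$ it holds automatically, because then $m\ge(\log n)^2/2$ and $q_V(4^mv)\le n^C4^{-m}$. This contradicts the minimality of $v(V)$.

Any level above a passing level also passes. We conclude that $v(V)/4\le\hat v_J\le4v(V)$, and so $v^*/C_2\le\hat v_J\le C_2v^*$ for a constant $C_2$. Lemma 5.7 now gives (a).

Since $\hat v_J$ passes, (5.11) gives $q_V(\hat v_J)\le\frac18+o(1)$. So at least half of the $k\in J$ satisfy $\sum_j(1-e^{-V^j_k/\hat v_J})\le\frac14+o(1)<1-e^{-1/3}$. This proves (b).

Finally, let $T^j_m(v)=\sum_{k=K}^m(\cos(\overline Y^j_k/\sqrt v)-e^{-V^j_k/v})$ and

$$\xi_J=1+\frac1{\sqrt L}\sum_{v\in\mathcal V_n\cap[v^*/C_2,\,C_2v^*]}\ \sum_{j=1}^2\Big(|T^j_{K+L-1}(v)|+\frac1L\sum_{m\in J}|T^j_m(v)|\Big).$$

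The outer sum runs over a bounded number of deterministic levels. By Proposition 5.6 and Lemma 5.7, $\mathbb E[\xi_J\mathbf 1_{\Omega_n}]\lesssim1$. One of these levels is $\hat v_J$, so summation by parts gives (c). ∎

## References

[1] O. E. Barndorff-Nielsen, J. M. Corcuera, and M. Podolskij. Multipower variation for Brownian semistationary processes. *Bernoulli*, 17:1159–1194, 2011.

[2] S. F. Boll. Suppression of acoustic noise in speech using spectral subtraction. *IEEE Trans. Acoust. Speech Signal Process.*, 27:113–120, 1979.

[3] D. Chen, Y. Cheng, C. Chong, P. Gentine, W. Jia, B. Monier, and S. Shen. Pre-averaging fractional processes contaminated by noise, with an application to turbulence. arXiv:2212.00867, 2022.

[4] P. Chigansky and M. Kleptsyna. Estimation of the Hurst parameter from continuous noisy data. arXiv:2205.11092, 2022.

[5] C. Chong, T. Delerue, and F. Mies. Rate-optimal estimation of mixed semimartingales. arXiv:2207.10464, 2022.

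[6] J. M. Corcuera, E. Hedevang, M. S. Pakkanen, and M. Podolskij. Asymptotic theory for Brownian semi-stationary processes with application to turbulence. *Stochastic Process. Appl.*, 123:2552–2574, 2013.

[7] R. Da and D. Xiu. When moving-average models meet high-frequency data: uniform inference on volatility. *Econometrica*, 89:2787–2825, 2021.

[8] U. Frisch. *Turbulence: The Legacy of A. N. Kolmogorov*. Cambridge University Press, 1995.

[9] L. Giraitis, P. M. Robinson, and A. Samarov. Rate optimal semiparametric estimation of the memory parameter of the Gaussian time series with long-range dependence. *J. Time Ser. Anal.*, 18:49–60, 1997.

[10] A. Gloter and M. Hoffmann. Estimation of the Hurst parameter from discrete noisy data. *Ann. Statist.*, 35:1947–1974, 2007.

[11] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij, and M. Vetter. Microstructure noise in the continuous case: the pre-averaging approach. *Stochastic Process. Appl.*, 119:2249–2276, 2009.

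[12] J. Jacod, Y. Li, and X. Zheng. Estimating the integrated volatility with tick observations. *J. Econometrics*, 208:80–100, 2019.

[13] J. Jacod and V. Todorov. Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.*, 42:1029–1069, 2014.

[14] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

[15] M. Reiß. Asymptotic equivalence for inference on the volatility from noisy observations. *Ann. Statist.*, 39:772–802, 2011.

[16] R. Rigobon. Identification through heteroskedasticity. *Rev. Econ. Stat.*, 85:777–792, 2003.

[17] O. Shalvi and E. Weinstein. System identification using nonstationary signals. *IEEE Trans. Signal Process.*, 44:2055–2063, 1996.

[18] G. Szymanski. Optimal estimation of the rough Hurst parameter in additive noise. arXiv:2205.13035, 2022.

[19] G. Szymanski and T. Takabatake. Asymptotic efficiency for fractional Brownian motion with general noise. arXiv:2311.18669, 2023.

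[20] V. Todorov and G. Tauchen. The realized Laplace transform of volatility. *Econometrica*, 80:1105–1127, 2012.

[21] H. van Zanten. When is a linear combination of independent fBm's equivalent to a single fBm? *Stochastic Process. Appl.*, 117:57–70, 2007.
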